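\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\app}[2]{\section*{Appendix #1: #2}\setcounter{equation}{0}%
\renewcommand{\theequation}{#1.\arabic{equation}}}
\begin{document}

\begin{flushright}
Claude. Autonomous unpublished manuscript
\end{flushright}

\begin{center}
{\large\bf LARGE SPACINGS AT THE CLOSURE OF A GAP:\\[1mm] AN ELEMENTARY PROOF}
\end{center}

\begin{abstract}
When a gap closes in the spectrum of a Gaussian Hermitian matrix with an external source, the local statistics are governed by the Pearcey kernel. Br\'ezin and Hikami related the probability $E(s)$ that the centered interval of length $s$ is empty to a Hamiltonian system, and found from a formal solution that $\ln E(s)\sim-9\cdot2^{-25/3}s^{8/3}$. Dai, Xu and Zhang proved this by the steepest descent analysis of a $3\times3$ Riemann--Hilbert problem. We give a short self-contained proof, for every fixed real value of the parameter of the kernel. A count of zeros shows that four of the unknowns of the Hamiltonian system never change sign, and a Riccati inequality then drives the rescaled solution to a fixed point. Expanding around that point, we also recover the corrections found by Dai, Xu and Zhang. As in their work, one absolute additive constant in $\ln E(s)$ is left undetermined.
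\end{abstract}

\section{INTRODUCTION}

The probability that an interval contains no level of a large Gaussian Hermitian matrix is a Fredholm determinant. For the sine kernel \cite{JMMS} and the Airy kernel \cite{TW} this determinant is expressed through a solution of non-linear differential equations. The behavior for a large interval does not follow at once. The solution is specified where the interval is almost certainly empty, and one must decide which of many possible behaviors it has at the opposite end.

The same difficulty arises for the sum of a Gaussian matrix and a fixed source with eigenvalues $\pm a$. At a critical value of $a$ the two bands of the spectrum touch. Br\'ezin and Hikami \cite{BH1,BH2} found that the scaling limit at the point of contact is described by
\begin{equation}\label{kernel}
K(x,y)=\frac{\phi'(x)\psi'(y)-\phi''(x)\psi(y)-\phi(x)\psi''(y)+2\alpha\,\phi(x)\psi(y)}{x-y},
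\end{equation}
now called the Pearcey kernel (see also \cite{TWP,BK}). The functions $\phi$ and $\psi$ are the integrals (\ref{phipsi}) below, and the real parameter $\alpha$ is the rescaled distance of $a$ from its critical value. The object of this paper is
\begin{equation}
E(s)=\det(1-\hat K),
\end{equation}
where $\hat K$ is the operator with kernel $K$ on $[-s/2,s/2]$.

The main result of \cite{BH2} is that $-d\ln E/ds$ is the Hamiltonian of the system (\ref{system}) below, and that for fixed $\alpha$
\begin{equation}\label{main}
\ln E(s)\sim-9\cdot2^{-25/3}\,s^{8/3},\qquad s\to\infty .
\end{equation}
The law (\ref{main}) was obtained there by inserting powers of $s$ into the equations, without a proof that the relevant solution behaves in this way. It was proved by Dai, Xu and Zhang \cite{DXZ} in the sharper form
\begin{equation}\label{full}
\ln E(s)=-\frac98\Big(\frac s4\Big)^{8/3}+\frac{\alpha s^2}{8}-\alpha^2\Big(\frac s4\Big)^{4/3}
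-\frac29\ln s+\frac{2\alpha^4}{27}+c_0+O(s^{-2/3}),
\end{equation}
uniformly for $\alpha$ in bounded subsets of $\R$, with an undetermined constant $c_0$ independent of $\alpha$. (Their $s$ and $\rho$ are our $s/2$ and $2\alpha$.) This is the only earlier proof known to us. It takes some thirty pages, and uses a $3\times3$ Riemann--Hilbert problem, a three-sheeted Riemann surface, and global and local parametrices. The thinned process \cite{DXZ2} and the hard edge version \cite{YZ} have been treated by the same method.

In this paper we prove all these statements directly. Two observations make this possible. First, four unknowns of the system are limits of polynomials times a Gaussian, or of sums of real exponentials, evaluated at the end of the empty interval. Orthogonality uses up all their zeros elsewhere, so these unknowns have fixed signs. Second, the system implies an identity, Eq.~(\ref{key}), whose main term is a sum of squares when these signs hold. Since the solution has no singularity, the squares must be small, and this determines its asymptotic behavior.

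The differential system is that of \cite{BH2}, and we rederive it by the method of Tracy and Widom \cite{TW}. The count of zeros is the classical one for multiple orthogonal polynomials \cite{NS}. The use of positivity to fix the asymptotics of a non-linear equation goes back at least to Freud's work on recurrence coefficients (see \cite{Freud,ANSV}), and is familiar for the second Painlev\'e equation \cite{HM}. We have not found the sign property or the use of (\ref{key}) in earlier work on the Pearcey kernel.

Sections 2 to 4 prove (\ref{main}), with two routine calculations placed in Appendices A and B. Appendix C, which is not needed for (\ref{main}), proves (\ref{full}).

\section{The kernel and its finite rank approximations}

Let $\Phi(z)=e^{\alpha z^2-z^4/4}$, and let $\Gamma$ be the positively oriented boundary of the two sectors $|\arg(\pm\zeta)|<\pi/6$. The functions in (\ref{kernel}) are
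\begin{equation}\label{phipsi}
\phi(x)=\int_{-i\infty}^{i\infty}\frac{dz}{2\pi i}\,\Phi(z)e^{-xz},\qquad
\psi(y)=\int_\Gamma\frac{d\zeta}{2\pi i}\,\frac{e^{y\zeta}}{\Phi(\zeta)} .
\end{equation}
The usual angle $\pi/4$ gives the same $\psi$, by Cauchy's theorem. Both functions are real on $\R$, $\phi$ is even and $\psi$ is odd. Integration by parts gives
\begin{equation}\label{third}
\phi'''=2\alpha\phi'+x\phi,\qquad \psi'''=2\alpha\psi'-x\psi .
\end{equation}
Since $\Phi>0$ on the imaginary axis, and since the integral for $\psi'(0)$ is Gaussian in the variable $\zeta^2$, we have
\begin{equation}\label{origin}
\phi(0)>0,\qquad\phi''(0)<0,\qquad\psi'(0)=-e^{-\alpha^2}/\sqrt\pi<0 .
\end{equation}
The kernel is the absolutely convergent double integral
\begin{equation}\label{double}
K(x,y)=\int_{-i\infty}^{i\infty}\frac{dz}{2\pi i}\int_\Gamma\frac{d\zeta}{2\pi i}\,
\frac{\Phi(z)}{\Phi(\zeta)}\,\frac{e^{y\zeta-xz}}{z-\zeta}.
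\end{equation}
To check this, move the two corners of $\Gamma$ to $\pm1$. The operator $\partial_z+\partial_\zeta$ multiplies the integrand by $y-x+(z-\zeta)(2\alpha-z^2-z\zeta-\zeta^2)$, and the resulting integral vanishes. This is (\ref{kernel}). In particular $K$ is entire and $K(-x,-y)=K(x,y)$.

We now approximate $\Phi$ by a function with real simple zeros, which amounts to returning to a finite matrix with a non-degenerate source. For $N$ even and large, put
\begin{equation}\label{PhiN}
\Phi_N(z)=e^{\alpha z^2}\prod_{j=1}^{N/2}\Big(1-\frac{z^2}{c_j}\Big)e^{z^2/c_j}=\Pi(z)e^{\sigma z^2},
\qquad c_j=\sqrt N+\frac jN .
\end{equation}
Here $\sigma>0$, and the even polynomial $\Pi$ of degree $N$ has distinct real zeros $a_1,\dots,a_N$. Define $\phi_N,\psi_N,K_N$ by (\ref{phipsi}) and (\ref{double}), with $\Phi_N$ in place of $\Phi$. They have the same parities as $\phi,\psi,K$. By dominated convergence they tend to $\phi,\psi,K$ locally uniformly, together with their derivatives (Appendix A).

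Let $\cE$ be the real span of the $N$ functions $e^{a_jx}$. Let $\cG_d$ be the space of real polynomials of degree less than $d$, multiplied by $e^{-x^2/4\sigma}$. By Rolle's theorem, a non-zero element of $\cG_d$, or of the span of $d$ real exponentials, has at most $d-1$ real zeros. Zeros are always counted with multiplicity. For a real polynomial $r$ of degree less than $d$, the function
\begin{equation}
T_r(x)=\int_{-i\infty}^{i\infty}\frac{dz}{2\pi i}\,r(z)e^{\sigma z^2-xz}
=r\Big(-\frac{d}{dx}\Big)\frac{e^{-x^2/4\sigma}}{\sqrt{4\pi\sigma}}
\end{equation}
belongs to $\cG_d$, and $\int_\R T_r(x)e^{ax}dx=r(a)e^{\sigma a^2}$. Taking residues in $\zeta$ we find
\begin{equation}
\phi_N=T_\Pi,\qquad\psi_N(y)=\sum_j\frac{e^{a_jy}}{\Phi_N'(a_j)},\qquad
K_N(x,y)=\sum_jh_j(x)e^{a_jy},
\end{equation}
where $h_j=T_r$ with $r(z)=\Pi(z)/[\Phi_N'(a_j)(z-a_j)]$. Two properties follow.

\begin{itemize}
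\item[(a)] We have $\int_\R h_j(x)e^{a_lx}dx=\delta_{jl}$. Hence the $h_j$ form a basis of $\cG_N$. On the whole line, $K_N$ acts as the identity on $\cG_N$, and its transpose acts as the identity on $\cE$.
\item[(b)] The functions $\phi_N,\phi_N'\in\cG_{N+2}$ are orthogonal on $\R$ to $\cE$, because $\Pi(a_j)=0$. The functions $\psi_N,\psi_N'\in\cE$ are orthogonal on $\R$ to $\cG_{N-2}$, because $\sum_jr(a_j)/\Pi'(a_j)=0$ whenever $\deg r\le N-2$.
\end{itemize}

From now on $b=s/2$ and $J=[-b,b]$. By (a) and Andr\'eief's identity, the Fredholm determinant of $K_N$ on $J$ is
\begin{equation}
E_N=\det\Big[\int_{\R\setminus J}h_j(x)e^{a_lx}dx\Big]
=\int_{\substack{x_1<\dots<x_N\\ x_i\notin J}}\det[h_j(x_i)]\,\det[e^{a_lx_i}]\,dx_1\cdots dx_N .
\end{equation}
By the bound on the number of zeros, the integrand never vanishes on the connected set $x_1<\dots<x_N$. It is positive, since $E_N=1$ at $b=0$. Thus $E_N$ is positive and decreasing in $b$, and its limit $E$ is non-negative and non-increasing. If $E$ had a zero it would vanish on a half-line. But $E$ is entire in $b$, as one sees by rescaling $J$ to $[-1,1]$, and $E(0)=1$. Therefore
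\begin{equation}\label{positive}
E(s)>0\qquad\text{for all }s\ge0 .
\end{equation}

\section{Fredholm theory and the signs of the solution}

Write $(x-y)K(x,y)=\sum_{n=0}^2A_n(x)B_n(y)$, with
\begin{equation}
(A_0,A_1,A_2)=(\phi,\phi',\phi''),\qquad(B_0,B_1,B_2)=(2\alpha\psi-\psi'',\psi',-\psi).
\end{equation}
By (\ref{positive}) the equations
\begin{equation}\label{qp}
q_n(x)=A_n(x)+\int_JK(x,y)q_n(y)\,dy,\qquad p_n(y)=B_n(y)+\int_Jp_n(x)K(x,y)\,dx
\end{equation}
have unique solutions, defined on the whole line. The functions $q_0,q_2,p_1$ are even, and $q_1,p_0,p_2$ are odd. As in \cite{BH2}, we set
\begin{equation}
Q_n=q_n(b),\qquad P_n=p_n(b),\qquad u=-\int_JB_2q_1,\qquad v=\int_JB_1q_0 .
\end{equation}
These are real analytic functions of $b\ge0$, again by (\ref{positive}). At $b=0$ they equal $A_n(0)$, $B_n(0)$, $0$ and $0$. Since $Q_1(0)=0$, the function $\gamma=2P_1Q_1/b$ is analytic too. With a dot for $d/db$, we show in Appendix B that
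\begin{equation}\label{system}
\begin{aligned}
\dot Q_0&=Q_1+\gamma Q_0, & \dot P_2&=-P_1-\gamma P_2,\\
\dot Q_1&=Q_2-uQ_0-\gamma Q_1, & \dot P_1&=-P_0-(2\alpha-v)P_2+\gamma P_1,\\
\dot Q_2&=bQ_0+(2\alpha-v)Q_1+\gamma Q_2,\quad & \dot P_0&=-bP_2+uP_1-\gamma P_0,\\
\dot u&=-2P_2Q_1, & \dot v&=2P_1Q_0,
\end{aligned}
\end{equation}
that $\sum_nP_nQ_n=0$, and that $d\ln E/ds=-H$, where
\begin{equation}\label{ham}
\begin{split}
H={}&P_0Q_1+P_1(Q_2-uQ_0)+P_2\big(bQ_0+(2\alpha-v)Q_1\big)\\
&-\frac1{2b}(P_0Q_0-P_1Q_1+P_2Q_2)^2 .
\end{split}
\end{equation}
On the solution the last bracket equals $-b\gamma$. Hence (\ref{system}) consists of Hamilton's equations $\dot Q_n=\partial H/\partial P_n$, $\dot P_n=-\partial H/\partial Q_n$, $\dot u=2\,\partial H/\partial v$, $\dot v=-2\,\partial H/\partial u$, and
\begin{equation}\label{Hdot}
\dot H=\frac{\partial H}{\partial b}=P_2Q_0+\frac{\gamma^2}{2}.
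\end{equation}

The additional information that we need about the solution is
\begin{equation}\label{signs}
Q_0>0,\qquad Q_1<0,\qquad P_1<0,\qquad P_2>0\qquad\text{for all }b>0 .
\end{equation}
To prove it, first define $q_0,q_1,p_1,p_2$ by (\ref{qp}) with $\phi_N,\psi_N,K_N$ in place of $\phi,\psi,K$. This is possible since $E_N>0$, and none of the four functions vanishes identically. For $n=0,1$ and $\chi\in\cE$, properties (a) and (b) give $\int_\R\chi q_n=\int_J\chi q_n$. The transposed argument applies to $p_1$ and $p_2$. Thus
\begin{equation}
\begin{aligned}
&q_0,q_1\in\cG_{N+2}&&\text{are orthogonal on $\R\setminus J$ to }\cE,\\
&p_1,p_2\in\cE&&\text{are orthogonal on $\R\setminus J$ to }\cG_{N-2}.
\end{aligned}
\end{equation}
In each case we have a function $h$ with at most $d+1$ real zeros, orthogonal on $\R\setminus J$ to a space of dimension $d$, where $d=N$ or $d=N-2$.

Such a function changes sign at least $d$ times on $\R\setminus J$, counting a possible change from one side of $J$ to the other. Indeed, suppose that there are only $m<d$ changes, and mark their positions, using the origin for a change across $J$. Some non-zero $\chi$ in the span of the first $m+1$ exponentials, or in $\cG_{m+1}$ in the second case, vanishes at the marked points. These zeros are simple and there are no others. Then $h\chi$ has one sign on $\R\setminus J$, which contradicts orthogonality.

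It follows that $h$ has at least $d-1$ zeros outside $J$, and so at most two in $J$. If it had two in $J$, there would be no change of sign across $J$. There would then be $d$ zeros outside and $d+2$ in all, which is too many. So $h$ has at most one zero in $J$. Being even or odd, it does not vanish at $b$.

For finite $N$, therefore, each of $Q_0,Q_1,P_1,P_2$ is continuous and has no zero on $b>0$. These functions converge as $N\to\infty$, since $1-\hat K$ is invertible, and none of the limits can take both signs. From (\ref{origin}) and (\ref{system}) we have $Q_0(0)>0$, $\dot Q_1(0)<0$, $P_1(0)<0$ and $\dot P_2(0)>0$, while $Q_1(0)=P_2(0)=0$. This gives (\ref{signs}) with weak inequalities.

The equations make them strict. The zeros of $Q_1$ and $P_1$ are isolated, so $Q_0\exp(-\int_0^b\gamma)$ is strictly decreasing and $P_2\exp(\int_0^b\gamma)$ is strictly increasing. Both are non-negative, hence positive for $b>0$. A zero of $Q_1$ at $b>0$ would be a maximum, but (\ref{system}) would give $\ddot Q_1=bQ_0>0$ there. In the same way a zero of $P_1$ would be a maximum with $\ddot P_1=bP_2>0$. This proves (\ref{signs}).

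\section{The large spacing limit}

In this section $\alpha$ lies in a bounded set. The constants $C$, and the meaning of ``large $b$'', depend only on that set. We introduce
\begin{equation}
\xi=-\frac{Q_1}{Q_0},\quad\eta=-\frac{P_1}{P_2},\quad W=2P_2Q_0,\quad
R=\frac{Q_2}{Q_0}-u,\quad S=\frac{P_0}{P_2}+2\alpha-v,
\end{equation}
and the abbreviations
\begin{equation}\label{fg}
f=1-\frac{2W\xi}{b},\qquad g=1-\frac{2W\eta}{b}.
\end{equation}
By (\ref{signs}) these functions are smooth for $b>0$, with $\xi,\eta,W,\gamma>0$ and $f,g<1$. Note that $b\gamma=W\xi\eta$, so that $2\gamma=\eta(1-f)=\xi(1-g)$. From (\ref{system}) we have $\dot W=-\dot u-\dot v$, and therefore $W=-u-v$. The system and the constraint $\sum P_nQ_n=0$ now give
\begin{equation}\label{reduced}
\begin{aligned}
\dot\xi&=\xi^2g-R, & \dot R&=bf+\xi(R-2\alpha),\\
\dot\eta&=S-\eta^2f, & \dot S&=-bg-\eta(S-2\alpha),\\
\dot W&=W(\eta-\xi)=\tfrac12b(f-g),\qquad & W&=\xi\eta+R+S-2\alpha .
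\end{aligned}
\end{equation}
In particular
\begin{equation}\label{products}
\frac{d}{db}(W\xi)=b\gamma f-WR,\qquad\frac{d}{db}(W\eta)=-b\gamma g+WS .
\end{equation}

We first show that $f$ and $g$ are bounded:
\begin{equation}\label{bounds}
-1<f<1,\qquad-5<g<1\qquad\text{for large }b .
\end{equation}
Put $U=b+2P_2Q_1=b(1+f)/2$ and $Z=-P_0-uP_2$. Both vanish at $b=0$, and (\ref{system}) with the constraint gives
\begin{equation}
\dot U=1-2\gamma U+2Q_0Z,\qquad\dot Z=P_2U-\gamma Z .
\end{equation}
Thus $U>0$ for small $b>0$, and $Z\ge0$ as long as $U\ge0$. At a first positive zero of $U$ we would have $\dot U\ge1$, which is impossible. Hence $f>-1$.

For $g=f-2\dot W/b$ it is now enough to show that $\dot W\le2b$. Subtracting the two equations (\ref{products}), we obtain
\begin{equation}
\ddot W=W(W+2\alpha)-b\gamma(1+f+g),
\end{equation}
a relation which also appears in \cite[Eq.~(2.20)]{DXZ2}. Whenever $\dot W\ge3b/2$ we have $g\le f-3$, so that $1+f+g<0$ and $\ddot W\ge W(W+2\alpha)\ge-\alpha^2$. Suppose that $\dot W(b_0)>2b_0$ with $b_0$ large. Then $\dot W\ge3b/2$ persists on $[b_0,b_0+1]$, and $W_1=W(b_0+\frac12)\ge3b_0/4$. On the second half of this interval $\ddot W\ge W^2/2$, and hence $\dot W^2\ge(W^3-W_1^3)/3$. This gives
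\begin{equation}
\frac12\le\int_{W_1}^\infty\frac{\sqrt3\,dW}{\sqrt{W^3-W_1^3}}=CW_1^{-1/2},
\end{equation}
which is false for large $b_0$. The bounds (\ref{bounds}) follow.

We come to the main step. In terms of $\theta=R/\xi$ and $\kappa=S/\eta$, equations (\ref{reduced}) and (\ref{products}) give
\begin{equation}
\begin{aligned}
\dot f&=(1-f)(\theta-\eta f+1/b), & \dot\theta&=\theta^2+\eta(1-f)\theta+bf/\xi-2\alpha,\\
-\dot g&=(1-g)(\kappa-\xi g-1/b),\quad & -\dot\kappa&=\kappa^2+\xi(1-g)\kappa+bg/\eta-2\alpha .
\end{aligned}
\end{equation}
The terms $\eta f(1-f)\theta$ cancel in the derivative of $f\theta$, and the corresponding terms cancel for $g\kappa$. Therefore $Y=f\theta-g\kappa$ satisfies
\begin{equation}\label{key}
\dot Y=D+\frac{(1-f)\theta-(1-g)\kappa}{b}-2\alpha(f+g),\qquad
D=\theta^2+\kappa^2+\frac{bf^2}{\xi}+\frac{bg^2}{\eta}.
\end{equation}
Because $\xi$ and $\eta$ are positive, $D$ is a sum of squares. By (\ref{bounds}) we have $Y^2\le26D$ and, for large $b$,
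\begin{equation}\label{riccati}
\dot Y\ge\frac D2-C\ge\frac{Y^2}{52}-C .
\end{equation}
If $|Y(b)|$ exceeded both $104$ and $\sqrt{104C}$, we would have $\dot Y\ge Y^2/104$. Then $Y$ would become infinite within a unit distance of $b$, on the right if $Y(b)>0$ and on the left if $Y(b)<0$. So $Y$ is bounded for large $b$, and integrating the first inequality we obtain, with a new constant,
\begin{equation}\label{average}
\int_{b-1}^bD\le C .
\end{equation}

The natural size of $D$ is $b^{2/3}$, so (\ref{average}) is a strong restriction. To use it we set
\begin{equation}
\omega=\Big(\frac b2\Big)^{1/3},\qquad t=\frac32\omega^4,\qquad
\epsilon=\frac{2\alpha}{3\omega^2},\qquad k=\frac1{6\omega^4},
\end{equation}
and rescale the unknowns to $X=(\xi/\omega,\ \eta/\omega,\ R/\omega^2,\ S/\omega^2)$ and $w=W/\omega^2$. Then $dt=\omega\,db$ and
\begin{equation}\label{algebraic}
wX_1=1-f,\qquad wX_2=1-g,\qquad w=X_1X_2+X_3+X_4-3\epsilon .
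\end{equation}
With a prime for $d/dt$, the system (\ref{reduced}) becomes
\begin{equation}\label{scaled}
\begin{aligned}
X_1'+kX_1&=X_1^2g-X_3, & X_3'+2kX_3&=2f+X_1(X_3-3\epsilon),\\
X_2'+kX_2&=X_4-X_2^2f,\qquad & X_4'+2kX_4&=-2g-X_2(X_4-3\epsilon),\\
\epsilon'&=-2k\epsilon, & k'&=-4k^2 .
\end{aligned}
\end{equation}
In view of (\ref{algebraic}) this is an autonomous polynomial system for $(X,\epsilon,k)$. It has the fixed point $X_*=(1,1,0,0)$, $\epsilon=k=0$.

By (\ref{average}), each interval $[t-1,t]$ with $t$ large contains a point at which
\begin{equation}
\frac{D}{\omega^2}=\frac{X_3^2}{X_1^2}+\frac{X_4^2}{X_2^2}+\frac{2f^2}{X_1}+\frac{2g^2}{X_2}\le\frac C\omega .
\end{equation}
Take any sequence of such points tending to infinity, allowing $\alpha$ to vary along it. Then $X_3=o(X_1)$ and $X_4=o(X_2)$. If $X_1\to0$ along a subsequence, then $f\to0$, $w\to\infty$ and $X_2\le6/w\to0$, which contradicts the last relation in (\ref{algebraic}). So $X_1$ is bounded away from zero, and by the same argument so is $X_2$. It follows that $w=X_1X_2(1+o(1))$ is bounded away from zero. Hence $X_1$ and $X_2$ are bounded above, and $f,g,X_3,X_4\to0$. Now (\ref{algebraic}) says that $X_1^2X_2\to1$ and $X_1X_2^2\to1$. Thus $X\to X_*$ along the sequence.

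By continuous dependence on initial data, a solution of (\ref{scaled}) which is close to the fixed point stays close to it for a unit time. Therefore, uniformly in $\alpha$,
\begin{equation}\label{limit}
X(t)\to(1,1,0,0),\qquad t\to\infty .
\end{equation}

In the present variables the Hamiltonian (\ref{ham}) is given by
\begin{equation}\label{Hscaled}
2H=W(b-\eta R-\xi S)-b\gamma^2=\omega^5\Big[w(2-X_2X_3-X_1X_4)-\frac12(wX_1X_2)^2\Big].
\end{equation}
The bracket tends to $3/2$. Also $W\sim\omega^2$ and $\gamma\sim\omega/2$, so that with (\ref{Hdot}) we obtain
\begin{equation}
H\sim3\cdot2^{-11/3}b^{5/3},\qquad\dot H\sim5\cdot2^{-11/3}b^{2/3}.
\end{equation}
One integration gives
\begin{equation}
\ln E(s)=-2\int_0^{s/2}H\,db\sim-9\cdot2^{-25/3}s^{8/3},
\end{equation}
which is (\ref{main}). The second derivative, from which the spacing density is obtained, is $d^2E/ds^2=(H^2-\dot H/2)E\sim H^2E$. Its logarithm therefore obeys the same law.

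\section{SUMMARY AND DISCUSSION}

We have proved the large spacing law of Br\'ezin and Hikami for a centered interval, with its constant, uniformly for bounded real $\alpha$. Finite matrices were used for two qualitative facts only: the determinant does not vanish, and the signs (\ref{signs}) hold. No rate of convergence in $N$ was needed, nor the behavior of $\phi$ and $\psi$ at infinity.

The signs cannot be dispensed with. If $K$ is multiplied by a constant strictly between $0$ and $1$, the same differential equations hold, but the solution oscillates and $\ln E$ is only of order $s^{4/3}$ \cite{DXZ2}. In our argument the normalization of the kernel enters through the reproducing property (a).

We have not evaluated the constant $c_0$ in (\ref{full}). Nor do we address the general expectation, discussed in \cite{BH2}, that a density vanishing with exponent $\beta$ leads to $\ln E\sim-Cs^{2\beta+2}$. The case treated here is $\beta=1/3$.

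\app{A}{Convergence of the finite rank kernels}

Expanding the logarithm in (\ref{PhiN}) and using $\sum_jc_j^{-2}\to1/2$, we see that $\Phi_N\to\Phi$ pointwise. For a dominating function, let
\begin{equation}
e(\tau)=(1-\tau)e^\tau,\qquad\ell(r)=\int_0^r\frac{\tau\,d\tau}{1+\tau}\ge\frac{r^2}{2(1+r)}\qquad(r\ge0).
\end{equation}
Then $\ln e(-r)=-\ell(r)$, and
\begin{equation}
\frac{d}{dr}\ln|e(re^{\pm i\pi/3})|^2=\frac{r(1+r)}{1-r+r^2}\ge\ell'(r).
\end{equation}
On the imaginary axis $z^2=-|z|^2$, and on $\Gamma$ we have $\zeta^2=|\zeta|^2e^{\pm i\pi/3}$. Since $c_j\le2\sqrt N$, at points of modulus $r$ both $|\Phi_N(z)|$ and $1/|\Phi_N(\zeta)|$ are at most
\begin{equation}
\exp\Big[|\alpha|r^2-\frac12\sum_j\ell(r^2/c_j)\Big]\le\exp\Big[|\alpha|r^2-\frac{r^4}{16(2+r^2/\sqrt N)}\Big].
\end{equation}
For large $N$ this is at most $Ce^{-r^2}$, with $C$ independent of $N$. Moreover $|z-\zeta|\ge(|z|+|\zeta|)/2$, so the singularity in (\ref{double}) is integrable. Dominated convergence applies to (\ref{phipsi}), (\ref{double}) and their derivatives, uniformly for bounded $x$ and $y$.

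\app{B}{The differential equations}

Let $\tilde K(x,y)$ be the kernel of $\hat K(1-\hat K)^{-1}$, so that $\tilde K(-x,-y)=\tilde K(x,y)$. The formula for the derivative of a Fredholm determinant gives
\begin{equation}\label{logder}
\frac{d\ln E}{db}=-\tilde K(b,b)-\tilde K(-b,-b)=-2\tilde K(b,b).
\end{equation}
From $[x,(1-\hat K)^{-1}]=(1-\hat K)^{-1}[x,\hat K](1-\hat K)^{-1}$ we have, as in \cite{IIKS,TW},
\begin{equation}\label{resolvent}
(x-y)\tilde K(x,y)=\sum_nq_n(x)p_n(y).
\end{equation}
At $x=y=b$ this is the constraint $\sum P_nQ_n=0$. At $x=-y=b$ it then gives $2\tilde K(b,-b)=\gamma$.

Let $h$ be a smooth function of parity $\pm1$, and let $q=(1-\hat K)^{-1}h$. By (\ref{double}), $(\partial_x+\partial_y)K=A_0(x)B_2(y)$. Differentiate $q=h+\int_JKq$ with respect to $b$ and to $x$, integrating by parts in the second case. This gives
\begin{align}
\partial_bq&=\tilde K(x,b)q(b)+\tilde K(x,-b)q(-b),\label{db}\\
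\partial_xq&=(1-\hat K)^{-1}h'+q_0\int_JB_2q-\tilde K(x,b)q(b)+\tilde K(x,-b)q(-b).
\end{align}
Their sum at $x=b$ is
\begin{equation}\label{total}
\frac{d}{db}\,q(b)=\big[(1-\hat K)^{-1}h'\big](b)+Q_0\int_JB_2q\pm\gamma\,q(b).
\end{equation}
The same formula holds for $p=(1-\hat K^T)^{-1}h$, with $\hat K^T$ in place of $\hat K$ and $P_2\int_JA_0p$ as the middle term. By parity, the only middle terms that survive for $q_n$ and $p_n$ come from $\int_JB_2q_1=-u$ and $\int_JA_0p_1=v$. By (\ref{third}),
\begin{equation}
\begin{aligned}
A_0'&=A_1, & A_1'&=A_2, & A_2'&=xA_0+2\alpha A_1,\\
B_2'&=-B_1,\quad & B_1'&=-B_0-2\alpha B_2,\quad & B_0'&=-xB_2,
\end{aligned}
\end{equation}
and by (\ref{resolvent}),
\begin{equation}
(1-\hat K)^{-1}(xA_0)=xq_0-vq_1,\qquad(1-\hat K^T)^{-1}(xB_2)=xp_2-up_1 .
\end{equation}
Substitution in (\ref{total}) gives the six equations for $Q_n$ and $P_n$. Those for $u$ and $v$ follow from (\ref{db}), which implies
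\begin{equation}
\frac{d}{db}\int_JB_mq_n=p_m(b)q_n(b)+p_m(-b)q_n(-b).
\end{equation}
Finally (\ref{resolvent}), (\ref{db}) and the constraint give
\begin{equation}
\tilde K(b,b)=\sum_nP_n\,\partial_xq_n(b)=\sum_nP_n\dot Q_n-\frac\gamma2(P_0Q_0-P_1Q_1+P_2Q_2).
\end{equation}
Inserting $\dot Q_n$ we find the expression (\ref{ham}). With (\ref{logder}) this proves $d\ln E/ds=-H$.

\app{C}{Corrections to the leading behavior}

Here we deduce (\ref{full}) from (\ref{limit}). All estimates are uniform for bounded $\alpha$. Write the four equations for $X$ in (\ref{scaled}) as $X'=\cF(X,\epsilon,k)$, and let $L=\partial_X\cF$ at the fixed point. For $\epsilon=0$ the functions $(f,X_3,g,X_4)$ are local coordinates at $X_*$, and in them the linearized equations are
\begin{equation}
f'=-f+X_3,\qquad X_3'=2f+X_3,\qquad g'=g-X_4,\qquad X_4'=-2g-X_4 .
\end{equation}
Thus $L^2=3I$. On power series in $(\epsilon,k)$, the derivative $d/dt$ acts as $-2k\epsilon\,\partial_\epsilon-4k^2\partial_k$, which raises the degree by one. Since $L$ is invertible, there is a unique formal solution $\hat X(\epsilon,k)$ with constant term $X_*$.

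This series is an asymptotic expansion of $X$. Indeed $\epsilon,k=O(t^{-1/2})$, so its truncation at degree $2m-1$ satisfies the equation, and the once differentiated equation, up to $O(t^{-m})$. The differentiated equation is
\begin{equation}
X''=(\partial_X\cF)\cF-2k\epsilon\,\partial_\epsilon\cF-4k^2\partial_k\cF ,
\end{equation}
and its right-hand side has Jacobian $L^2=3I$ in $X$ at the fixed point. The difference $\delta$ between $X$ and the truncation tends to zero by (\ref{limit}). Therefore $\delta''=3\delta+o(|\delta|)+O(t^{-m})$, and
\begin{equation}
(|\delta|^2)''\ge2\,\delta\cdot\delta''\ge4|\delta|^2-Ct^{-2m},\qquad t\ge t_0 .
\end{equation}
Take $t_0^2\ge2m(2m+1)$, and $C_1\ge C$ so large that $|\delta|^2-C_1t^{-2m}$ is negative at $t_0$. This function tends to zero, and is strictly convex wherever it is positive. It is thus never positive, and $\delta=O(t^{-m})$.

Three facts about $\hat X$ suffice. The equations are invariant under the exchange $X_1\leftrightarrow X_2$, $X_3\leftrightarrow X_4$ combined with $(t,k)\to(-t,-k)$. By uniqueness, any polynomial in $(X,\epsilon)$ which is invariant under the exchange has an expansion even in $k$. The other two facts are checked by substitution in (\ref{algebraic}) and (\ref{scaled}):
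\begin{align}
\hat X(\epsilon,0)&=(1,\,1,\,\epsilon,\,\epsilon), & w&=1-\epsilon,\label{kzero}\\
\hat X(0,k)&=(1-k,\,1+k,\,-2k,\,2k)+O(k^3), & w&=1-k^2+O(k^3).
\end{align}
The bracket in (\ref{Hscaled}) is invariant, and $\epsilon k^2=O(\omega^{-10})$. Hence
\begin{equation}
2H=\omega^5\Big[\frac32(1-\epsilon)^2+4k^2+O(\omega^{-10})\Big]
=\frac32\omega^5-2\alpha\omega^3+\frac23\alpha^2\omega+\frac1{9\omega^3}+O(\omega^{-5}).
\end{equation}
Integrating with $db=6\omega^2d\omega$ we obtain
\begin{equation}\label{lnE}
\ln E=-\frac98\omega^8+2\alpha\omega^6-\alpha^2\omega^4-\frac23\ln\omega+c(\alpha)+O(\omega^{-2}).
\end{equation}

It remains to find how $c$ depends on $\alpha$. By (\ref{double}), $\partial_\alpha K=A_1(x)B_2(y)+A_0(x)B_1(y)$, so that
\begin{equation}\label{dalpha}
\partial_\alpha\ln E=-\mathrm{Tr}\,\big[(1-\hat K)^{-1}\partial_\alpha\hat K\big]=u-v .
\end{equation}
From (\ref{reduced}) and (\ref{products}) we have
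\begin{equation}
\begin{aligned}
\frac{d}{db}(b^2fg)&=b(f+g)+2bW(gR-fS),\\
\frac{d}{db}(WRS)&=bW(fS-gR)+2\alpha W(\eta R-\xi S),\\
\frac{d}{db}(W\xi\eta)&=W(\xi S-\eta R).
\end{aligned}
\end{equation}
The three products are polynomials in $b,Q_n,P_n,u,v$, and they vanish at $b=0$ because $Q_1$, $P_0$ and $P_2$ do. Since $b(f+g)=2b-2(\dot u-\dot v)$, it follows that
\begin{equation}
2(u-v)=b^2(1-fg)-2WRS-4\alpha W\xi\eta .
\end{equation}
The right-hand side is $\omega^6$ times an invariant polynomial, which equals $4-6\epsilon+2\epsilon^3$ on (\ref{kzero}). Therefore
\begin{equation}\label{uv}
u-v=2\omega^6-2\alpha\omega^4+\frac{8\alpha^3}{27}+O(\omega^{-2}).
\end{equation}
Integrating (\ref{dalpha}) from $0$ to $\alpha$ and comparing with (\ref{lnE}), we find $c(\alpha)=c(0)+2\alpha^4/27$. With $\omega=(s/4)^{1/3}$, this proves (\ref{full}).

For $\alpha=0$, equation (\ref{uv}) and $u+v=-W=-\omega^2+O(\omega^{-6})$ also give
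\begin{equation}
u=\frac{b^2}4-\frac12\Big(\frac b2\Big)^{2/3}+O(b^{-2/3}),\qquad
v=-\frac{b^2}4-\frac12\Big(\frac b2\Big)^{2/3}+O(b^{-2/3}),
\end{equation}
which justifies the formal solution used in \cite{BH2}.

\end{document}
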